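\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\allowdisplaybreaks

\begin{document}

\title{Timely Distributed Computation with\\ Multi-Message Repetition Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study status updates that are processed by $n$ straggling workers and that can be split and repeated, but not encoded. Each worker has a queue of at most $\ell$ subpackets, fixed in advance, and a random speed that is constant during an update. For exponential transmission delays of fixed rate $\lambda$ and i.i.d.\ shifted exponential computation times with positive shift and rate $\mu$, we show that the minimum average age over all such assignments is
\[
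\frac{2}{\lambda}+(1+o(1))\,\frac{\log n}{\mu n\,\ell\,\big(1-(\log n)^{-1/\ell}\big)}
\]
as $n\to\infty$, uniformly in $\ell$. Thus, $\ell$ messages divide the excess age by $\ell$, until the gain saturates at $\log\log n$. With equal sized subpackets the gain is only the harmonic number $H_\ell$, with the same saturation, and cyclic ordering is asymptotically optimal. With zero shift and $\ell\to\infty$, the minimum excess age is asymptotic to $1/(\mu n\log\min\{\ell,\log n\})$. Finally, allowing a computation to be abandoned at a deadline, we determine the minimum age within absolute constant factors for every computation time distribution and all $n$, $\ell$ and $\lambda$.
\end{abstract}

\section{Introduction}

Age of information measures how old the latest update at a receiver is \cite{Kaul}. If updates have to be processed before they are useful, slow processors add to the age. Buyukates and Ulukus \cite{BU} study this effect for a computation unit (CU) with a master node and $n$ worker nodes. For shifted exponential computation times, they find that the age exceeds the transmission term $\frac{2}{\lambda}$ by $O(\frac{\log n}{n})$ for uncoded and repetition coded schemes, and by $O(\frac1n)$ for MDS coded schemes. They also consider a multi-message MDS (MM-MDS) scheme, in which each worker returns up to $\ell$ results, and give its excess age as $O(\frac{1}{\ell n})$.

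One combination is absent from this comparison: repetition with multiple messages. It matters because the MDS schemes need a linear task, while repetition applies to any task that splits into independent parts. In this work, we ask how much of the age gap between repetition and MDS coding can be closed by messages alone.

The closest works are \cite{Ozfatura} and \cite{Amiri}. Reference \cite{Ozfatura} proposes cyclically ordered uncoded subtasks and observes in simulations that they compete well with coded schemes. Reference \cite{Amiri} poses the problem of minimizing the mean completion time over all orderings of $n$ equal subtasks. It evaluates two orderings, proves a lower bound by revealing the delays to the scheduler, and leaves the optimum open. In the model of \cite{BU}, that bound is of order $\frac1n$ once $\ell\ge2$, so it does not separate repetition from MDS coding. Replication with a single message is optimized in \cite{Lee,BS1,BS2}, and \cite{WLS} shows that logarithmic replication is needed against random erasures. Layers with different amounts of redundancy are used with MDS codes in \cite{Ferdinand} and with gradient codes in \cite{WangCui}, where the optimization is within the layered family.

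We optimize over all assignments with fixed queues, allowing arbitrary subpacket sizes, overlaps and orders. For shifted exponential times with positive shift, the minimum excess age is asymptotic to $\frac{\log n}{\mu n}$ divided by the gain
\begin{align}
\gamma_{eq}=\min\{H_\ell,\log\log n\}\qquad\text{or}\qquad
\gamma=\ell\big(1-(\log n)^{-1/\ell}\big),\label{gains}
\end{align}
for equal and arbitrary subpacket sizes, respectively. Here $H_\ell=\sum_{m=1}^{\ell}\frac1m$. The first formula gives the asymptotic solution of the problem of \cite{Amiri} in this computation model, when all results are required. The second shows that geometrically growing subpackets earn a full factor $\ell$ when $\ell=o(\log\log n)$. For every load, however, MDS coding keeps an advantage of order at least $\log n/\log\log n$ in excess age.

Our lower bounds come from one inequality that holds for every computation time distribution. It adapts the second moment method for random coverings \cite{Kahane,Shepp} to arbitrary nested sets. We use it for two further results. For exponential times without a shift, we find the sharp minimum excess age when $\ell\to\infty$, and it is $o(\frac1n)$. For an arbitrary distribution, with deadlines allowed, we give a formula that is within absolute constant factors of the minimum age for all $n$, $\ell$ and $\lambda$.

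\section{System Model and Age Metric}\label{model}

We represent an update by the interval $[0,1]$. A subpacket is a finite union of intervals, and its size is its measure $|\cdot|$. An \emph{assignment of load $\ell$} gives each worker an ordered queue of at most $\ell$ disjoint subpackets, so that every point of $[0,1]$ is held by some worker. The assignment has \emph{equal sizes} if, for some $k$, the update is cut into $k$ parts of size $\frac1k$ and every queue entry is one of these parts. Queues do not change during a computation, so work exchange \cite{Attia} is excluded.

We use the computation model of \cite{BU,Ozfatura}. Worker $i$ would need time $X_i\in(0,\infty)$ for the whole update, and it works at a constant speed. The $X_i$ are i.i.d.\ over workers and updates. A result reaches the master as soon as its subpacket is finished. Let $w_i(x)$ be the total size of the queue of worker $i$ up to and including the subpacket that contains $x$, with $w_i(x)=\infty$ if there is none. The computation time is
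\begin{align}
S=\max_{x\in[0,1]}\ \min_{1\le i\le n} w_i(x)X_i .
\end{align}
Note that $|\{x:w_i(x)\le w\}|\le w$. We write $R(y)=-\log P(X_i>y)$, with natural logarithms throughout. The shifted exponential distribution with parameters $(c,\mu)$ has $R(y)=\mu(y-c)^+$.

The CU handles one update at a time. When it becomes free, the source generates a new update, which arrives after an independent exponential delay $D$ of rate $\lambda$. This is the protocol in footnote~1 of \cite{BU}. We also allow the CU to abandon a computation that has run for a fixed deadline $\tau\in(0,\infty]$, as in \cite{Arafa}. The case $\tau=\infty$ is that of \cite{BU}.

Let $\Delta$ be the long term time average of $t-u(t)$, where $u(t)$ is the generation time of the latest completed update. Put $\bar S=\min\{S,\tau\}$, $Y=D+\bar S$ and $p=P(S\le\tau)$. The time $I$ between two completions consists of i.i.d.\ attempts of length $Y$, up to the first success. Conditioning on the first attempt gives
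\[
E[I]=\frac{E[Y]}{p},\qquad pE[I^2]=E[Y^2]+2E[Y;S>\tau]\,E[I].
\]
The age just after a completion has mean $E[Y;S\le\tau]/p$ and is independent of the next $I$. Adding $E[I^2]/(2E[I])$ to this mean, we obtain
\begin{align}
\Delta=\frac{E[Y]}{p}+\frac{E[Y^2]}{2E[Y]}
=\frac{\frac1\lambda+E[\bar S]}{p}+\frac1\lambda+\frac{E[\bar S^2]}{2\left(\frac1\lambda+E[\bar S]\right)}.\label{age}
\end{align}
The age is infinite if $p=0$ or $E[\bar S^2]=\infty$. For $\tau=\infty$, (\ref{age}) is the age expression of \cite{BU}.

We denote by $\Delta^*$ the infimum of $\Delta$ over all assignments of load $\ell$ and all deadlines, and by $\Delta^*_{eq}$ the infimum when sizes are equal. In asymptotic statements, $\lambda$, $\mu$ and $c$ are fixed, $n\to\infty$, and $\ell$ may depend on $n$ in any way. We write $L=\log n$.

We record two consequences of (\ref{age}). First, suppose that $P(S>t)\le Ke^{-\nu t}$ for all $t\ge0$, where $K\ge1$. Then $\nu S-\log K$ is stochastically smaller than a unit exponential. With $s=(1+\log K)/\nu$, this gives $E[S]\le s$ and $E[S^2]\le2s^2$. Hence, without a deadline,
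\begin{align}
\Delta\le\frac2\lambda+s+\lambda s^2.\label{upper}
\end{align}
Second, suppose that $P(S\le t)\le\delta\le\frac12$ for some $t\le\frac1\lambda$. Then, for every deadline,
\begin{align}
\Delta\ge\frac2\lambda+(1-\delta)t.\label{lower}
\end{align}
Indeed, $\tau\le t$ gives $p\le\frac12$ and $\Delta\ge\frac3\lambda$, while $\tau>t$ gives $E[\bar S]\ge(1-\delta)t$.

\section{Age of Multi-Message Repetition Coded Schemes}\label{schemes}

In this section, computation times are shifted exponential and no deadline is used.

\subsection{Cyclic Scheme}

The cyclic scheme of \cite{Ozfatura,Amiri} cuts the update into $n$ equal subpackets. Worker $i$ computes subpackets $i,i+1,\dots,i+r-1$ modulo $n$, where $r\le\min\{\ell,n\}$. Each subpacket is held by $r$ different workers, once in each position. The worker that holds it in position $m$ has not finished it by time $t$ with probability at most $e^{-\mu(nt/m-c)}$. By independence and the union bound,
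\begin{align}
P(S>t)\le n\,e^{\mu cr}\,e^{-\mu nH_rt}.\label{cyc}
\end{align}
A longer queue raises the exponent, but it also raises the prefactor. Balancing the two gives our first result.

\begin{theorem}\label{thm:cyc}
For shifted exponential computation times, the cyclic scheme with $r=\min\{\ell,\lfloor L/\log L\rfloor\}$ has average age at most
$\frac2\lambda+(1+o(1))\frac{\log n}{\mu n\gamma_{eq}}$.
\end{theorem}

\begin{Proof}
By (\ref{cyc}), we can apply (\ref{upper}) with $s=(1+L+\mu cr)/(\mu nH_r)$. Here $r=o(L)$ and $H_r\sim\min\{H_\ell,\log L\}=\gamma_{eq}$.
\end{Proof}

\subsection{Layered Scheme}

A subpacket early in a queue is rarely missed, so it needs few copies. A late one needs many. We therefore combine the layering idea of \cite{Ferdinand,WangCui} with the repetition groups of \cite{Lee,Tandon}.

A \emph{layered scheme} is specified by integers $1\le k_m\le n$ and sizes $s_m\ge0$, for $m=1,\dots,r$, with $r\le\ell$ and $\sum_mk_ms_m=1$. The update is partitioned so that layer $m$ has $k_m$ subpackets of size $s_m$. Each of them is given to a group of $\lfloor n/k_m\rfloor$ workers, and the groups of one layer are disjoint. Workers process their subpackets in the order of the layers. The union bound gives, for any distribution,
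\begin{align}
P(S>t)\le\sum_{m=1}^{r}k_m\exp\left(-\left\lfloor\frac{n}{k_m}\right\rfloor R\left(\frac{t}{s_1+\dots+s_m}\right)\right).\label{lay}
\end{align}

For shifted exponential times, choose integers $0=d_0<d_1\le\dots\le d_r\le n$ and put
\begin{align}
k_m=\left\lfloor\frac{n}{d_m}\right\rfloor,\qquad Q=\sum_{m=1}^rk_m(d_m-d_{m-1}),\qquad s_m=\frac{d_m-d_{m-1}}{Q}.\label{degrees}
\end{align}
Then $s_1+\dots+s_m=d_m/Q$ and $\lfloor n/k_m\rfloor\ge d_m$, so (\ref{lay}) yields
\begin{align}
P(S>t)\le Ke^{-\mu Qt},\qquad K=\sum_{m=1}^rk_me^{\mu cd_m}.\label{layexp}
\end{align}
Layer $m$ adds about $n(1-d_{m-1}/d_m)$ to $Q$. This is $n/m$ for equal sizes, where $d_m=m$. It is close to $n$ when the $d_m$ grow quickly.

To state the resulting gain, let $g_r(y)=r(1-e^{-y/r})$, so that $\gamma=g_\ell(\log L)$. This function increases in $r$ and in $y$, and it satisfies $y-\frac{y^2}{2r}\le g_r(y)\le y$. It is concave in $y$ and vanishes at $0$. Therefore, $y'\sim y$ implies $g_r(y')\sim g_r(y)$, uniformly in $r$.

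\begin{theorem}\label{thm:lay}
For shifted exponential computation times, there is a layered scheme of load $\ell$ with average age at most
$\frac2\lambda+(1+o(1))\frac{\log n}{\mu n\gamma}$.
\end{theorem}

\begin{Proof}
In (\ref{degrees}), take
\[
r=\min\{\ell,\lceil(\log L)^2\rceil\},\qquad y=\log L-4\log\log L,\qquad d_m=\left\lceil(\log L)^3e^{ym/r}\right\rceil\quad(m\ge1).
\]
Then $d_r=\lceil L/\log L\rceil$, so $\log K\le\log(rn)+\mu cd_r=(1+o(1))L$. Also, $d_{m-1}/d_m\le e^{-y/r}+(\log L)^{-3}$, and hence
\[
Q\ge(n-d_r)\sum_{m=1}^r\left(1-\frac{d_{m-1}}{d_m}\right)\ge(n-d_r)\big(g_r(y)-o(1)\big)\sim n\,g_r(\log L).
\]
If $r=\ell$, then $g_r(\log L)=\gamma$. Otherwise, both numbers lie in $[\log L-\frac12,\log L]$. The claim follows from (\ref{layexp}) and (\ref{upper}).
\end{Proof}

\section{Optimizing Age over All Assignments}\label{opt}

We now show that these gains cannot be improved. The difficulty is that the subpackets of different workers may overlap in any way, so the events that different parts are missing can be strongly dependent.

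\subsection{A Covering Bound}

Fix any distribution, any assignment and a time $t>0$. Define
\[
N_i(x)=nR\left(\frac{t}{w_i(x)}\right),\qquad
\kappa(z)=\min\left\{n,\frac{z}{\log(e+z)}\right\},\qquad\kappa(\infty)=n.
\]
Worker $i$ has not delivered $x$ by time $t$ with probability $e^{-N_i(x)/n}$. Informally, $\kappa(z)$ is the number of distinct subpackets that $n$ workers can deliver reliably when each fails with probability $e^{-z/n}$. Let
\[
\Psi=\max_i\int_0^1\kappa(N_i(x))\,dx,\qquad
b(z)=\max_i\big|\{x:\ N_i(x)>z,\ \kappa(N_i(x))<n\}\big|.
\]
Since $z/\log(e+z)$ is increasing, Markov's inequality gives
\begin{align}
b(z)\le\Psi\,\frac{\log(e+z)}{z}.\label{markov}
\end{align}

\begin{lemma}\label{lem}
If $\Psi<\theta<1$, then
\begin{align}
P(S\le t)\le\left(1-\frac\Psi\theta\right)^{-2}\int_0^\infty(e+z)^\theta\,b(z)^2\,dz.\label{cover}
\end{align}
\end{lemma}

\begin{Proof}
Let $G=\{x:\frac1n\sum_i\kappa(N_i(x))\le\theta\}$. By Markov's inequality, $|G|\ge1-\Psi/\theta$. For $x\in G$, every $\kappa(N_i(x))$ is less than $n$, and so it equals $N_i(x)/\log(e+N_i(x))$. For all $N,z\ge0$,
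\[
\min\{N,z\}\le\frac{N}{\log(e+N)}\,\log(e+z).
\]
For $N\le z$ this follows from the monotonicity of the logarithm, and for $N>z$ from that of $z/\log(e+z)$. Thus,
\begin{align}
\frac1n\sum_i\min\{N_i(x),z\}\le\theta\log(e+z),\qquad x\in G,\ z\ge0.\label{scales}
\end{align}

Let $A_x$ be the event that no worker has delivered $x$ by time $t$. By independence of the workers,
\[
P(A_x)=e^{-\frac1n\sum_iN_i(x)},\qquad P(A_x\cap A_y)=e^{-\frac1n\sum_i\max\{N_i(x),N_i(y)\}}.
\]
Put $Z=\int_G\mathbf 1_{A_x}/P(A_x)\,dx$ and $C_z(x,y)=\frac1n\sum_i\min\{N_i(x),N_i(y),z\}$. Then $E[Z]=|G|$ and
\[
\mathrm{Var}[Z]=\int_G\int_G\big(e^{C_\infty(x,y)}-1\big)\,dx\,dy .
\]
The function $z\mapsto C_z(x,y)$ is continuous and piecewise linear, and it vanishes at $0$. Hence,
\[
e^{C_\infty(x,y)}-1=\int_0^\infty e^{C_z(x,y)}\,\frac1n\sum_i\mathbf 1\{N_i(x)>z\}\,\mathbf 1\{N_i(y)>z\}\,dz .
\]
By (\ref{scales}), $e^{C_z(x,y)}\le(e+z)^\theta$. Integrating over $x,y\in G$ gives $\mathrm{Var}[Z]\le\int_0^\infty(e+z)^\theta b(z)^2dz$. Finally, $S\le t$ implies $Z=0$, and $P(Z=0)\le\mathrm{Var}[Z]/|G|^2$ by Chebyshev's inequality.
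\end{Proof}

By (\ref{markov}) and $b\le1$, the integral in (\ref{cover}) converges for every $\theta<1$. This is what allows us to obtain exact constants.

\subsection{Shifted Exponential Computation Times}

The next theorem shows that each scheme of Section~\ref{schemes} is asymptotically optimal in its class, even against schemes that use deadlines.

\begin{theorem}\label{thm:opt}
For shifted exponential computation times with $c>0$, as $n\to\infty$ and uniformly in $\ell\ge1$,
\begin{align}
\Delta^*-\frac2\lambda\sim\frac{\log n}{\mu n\,\ell\big(1-(\log n)^{-1/\ell}\big)},\qquad
\Delta^*_{eq}-\frac2\lambda\sim\frac{\log n}{\mu n\min\{H_\ell,\log\log n\}}.
\end{align}
The infimum of $E[S]$ in each class is asymptotic to the same expression.
\end{theorem}

\begin{Proof}
The upper bounds, including those on $E[S]$, were obtained in Section~\ref{schemes}. For the lower bounds, fix $\epsilon\in(0,1)$. Let $\Gamma=\gamma$ for general assignments and $\Gamma=\gamma_{eq}$ for equal sizes, and put $t=(1-\epsilon)L/(\mu n\Gamma)$. Note that $nt=O(L)$. All estimates below are uniform in $\ell$ and in the assignment.

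Let $L'=L-2\log L$. Considering $z\le n/L^2$ and $z>n/L^2$ separately, we have
\begin{align}
\kappa(z)\le\frac{n}{L^2}+\min\left\{n,\frac{z}{L'}\right\}.\label{kappa}
\end{align}
Fix a worker $i$. Let $0=w_0<w_1<\dots<w_j$, with $j\le\ell$, be those of its cumulative queue sizes that are smaller than $t/c$. We have $N_i(x)\le n\mu t/w_i(x)$, and $N_i(x)=0$ if $w_i(x)\ge t/c$. With $a=\mu t/L'$, (\ref{kappa}) gives
\begin{align}
\int_0^1\kappa(N_i(x))\,dx\le\frac{nt}{cL^2}+\frac{n\mu t}{L'}\,\Sigma,\qquad
\Sigma=\sum_{m=1}^{j}\frac{w_m-w_{m-1}}{\max\{w_m,a\}}.\label{sigma}
\end{align}

Clearly $\Sigma\le\ell$, and $\Sigma\le H_\ell$ for equal sizes. For a third bound, put $\hat w_m=\max\{w_m,a\}$. The portions of the intervals $(w_{m-1},w_m]$ that lie below $a$ contribute at most $1$ to $\Sigma$. Therefore,
\[
\Sigma\le1+\sum_{m=1}^j\left(1-\frac{\hat w_{m-1}}{\hat w_m}\right).
\]
For large $n$, the product of the ratios $\hat w_{m-1}/\hat w_m$ is $a/\hat w_j\ge\mu c/L'$. We append $\ell-j$ ratios equal to one and apply the arithmetic--geometric mean inequality to get
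\begin{align}
\Sigma\le1+g_\ell\left(\log\frac{L'}{\mu c}\right)=1+(1+o(1))\gamma.\label{amgm}
\end{align}
If $\ell\le\sqrt{\log L}$, then $\gamma\sim\ell$ and we use $\Sigma\le\ell$. If $\ell>\sqrt{\log L}$, then $\gamma\to\infty$ and we use (\ref{amgm}). In both cases $\Sigma\le(1+o(1))\gamma$. Since $\gamma\le\log L$, equal sizes also give $\Sigma\le(1+o(1))\gamma_{eq}$.

It follows from (\ref{sigma}) that $\Psi\le1-\epsilon+o(1)$. For large $n$, we also have
\[
b(z)\le\min\left\{\frac tc,\frac{\log(e+z)}{z}\right\}.
\]
Apply Lemma~\ref{lem} with $\theta=1-\frac\epsilon2$. Since $t\to0$, dominated convergence gives $P(S\le t)\to0$. Thus $E[S]\ge(1-o(1))t$, and (\ref{lower}) gives $\Delta\ge\frac2\lambda+(1-o(1))t$. Letting $\epsilon\to0$ completes the proof.
\end{Proof}

The limiting gain $\log\log n$ is reached exactly when $\ell/\log\log n\to\infty$. With equal sizes it requires $\ell\ge(\log n)^{1-o(1)}$, which is exponentially larger.

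It is instructive to compare this with MM-MDS coding. There, $k$ results are needed and a worker produces at most $kt/c$ of them by time $t$, so $S\ge c/n$ for every $\ell$. The constant in the $O(\frac1{\ell n})$ term of \cite{BU} therefore depends on $\ell$, and messages improve the excess age of MDS coding only by a factor bounded in terms of $\mu c$. For repetition, the improvement is asymptotically $\ell$ for each fixed $\ell$.

\subsection{Exponential Computation Times}

When $c=0$, a few workers are very fast. Single-message repetition with $k$ subpackets has $E[S]=H_k/(\mu n)$, so its best choice is to give the whole update to every worker \cite{Lee,BS2}. With several messages we can do better than order $\frac1n$. A layer meant for the $z$ fastest workers has fewer than $z$ subpackets, so it pays a repetition factor of $\log z$ rather than $\log n$.

\begin{theorem}\label{thm:exp}
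For exponential computation times of rate $\mu$, if $n\to\infty$ and $\ell\to\infty$, then
\begin{align}
\Delta^*-\frac2\lambda\sim\frac{1}{\mu n\log\min\{\ell,\log n\}}.
\end{align}
Layered schemes without a deadline attain this asymptotic value.
\end{theorem}

\begin{Proof}
Let $M=\min\{\ell,\lfloor L\rfloor\}$, which tends to infinity.

\emph{Upper bound.} Fix $\delta\in(0,\frac12)$ and put $J=\lceil\log M\rceil$ and $z_j=e^{\delta j}$. We use layers indexed by $j=M,M-1,\dots,J$, in this order, with
\[
k_j=\left\lfloor\frac{z_j}{(1+2\delta)\delta j}\right\rfloor,\qquad s_j=\frac{\sigma(1-e^{-\delta})}{z_j}.
\]
The number $\sigma$ is determined by $\sum_jk_js_j=1$. Since $\min_jk_j\to\infty$ and $\sum_{j=J}^M\frac1j\sim\log M$,
\[
\sigma\sim\frac{\delta(1+2\delta)}{(1-e^{-\delta})\log M}.
\]
The cumulative size up to and including layer $j$ is at most $\sigma/z_j$. For large $n$ we have $k_j\le z_j\le n^\delta$, and hence $\lfloor n/k_j\rfloor\ge(1+\delta)\delta jn/z_j$. For every $q\ge1$, (\ref{lay}) now gives
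\[
P\left(S>\frac{q\sigma}{\mu n}\right)\le\sum_{j\ge J}e^{\delta j-q(1+\delta)\delta j}\le\frac{e^{-q\delta^2J}}{1-e^{-\delta^2}}.
\]
Integrating over $q$ yields $E[S]\le(1+o(1))\frac{\sigma}{\mu n}$ and $E[S^2]=O(\sigma^2/n^2)$. We substitute these in (\ref{age}) and let $\delta\to0$.

\emph{Lower bound.} Fix $\epsilon\in(0,1)$, and now let $\sigma=(1-\epsilon)/\log M$ and $t=\sigma/(\mu n)$. Then $N_i(x)=\sigma/w_i(x)$, so $b(z)\le\min\{1,\sigma/z\}$. For a worker with cumulative queue sizes $w_m$, we have to bound $\sum_m(w_m-w_{m-1})\kappa(\sigma/w_m)$.

Consider first the terms with $w_m\le\sigma e^{-M}$. Each is at most $\sigma/M$, so their sum is at most $\sigma$ if $M=\ell$. If $M=\lfloor L\rfloor$, their sum is at most $n\sigma e^{-M}\le e\sigma$, because $\kappa\le n$. By monotonicity of $\kappa$, the remaining terms sum to at most
\[
\int_0^1\kappa\left(\min\left\{\frac\sigma w,e^M\right\}\right)dw
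\le\frac\sigma M+\sigma\int_\sigma^{e^M}\frac{dz}{z\log(e+z)}
\le\sigma\left(1+\log\frac e\sigma+\log M\right).
\]
Since $\sigma\to0$, we get $\Psi\le1-\epsilon+o(1)$. Lemma~\ref{lem} with $\theta=1-\frac\epsilon2$ and dominated convergence give $P(S\le t)\to0$, uniformly over assignments. We apply (\ref{lower}) and let $\epsilon\to0$.
\end{Proof}

\subsection{Arbitrary Computation Times}

We now remove all assumptions on the distribution, and no longer require $n$ to be large. Define
\begin{align}
B_\ell=\sup\left\{\sum_{m=1}^{\ell}(v_m-v_{m-1})\,\kappa\big(nR(1/v_m)\big):\ 0=v_0<v_1\le\dots\le v_\ell,\ \ nR(1/v_\ell)\ge1\right\}.\label{B}
\end{align}
This is the largest area of an $\ell$-step staircase under the curve $v\mapsto\kappa(nR(1/v))$, over the speeds $v$ that some worker reaches with probability at least $1-\frac1e$. It is positive and finite. Rarer speeds can still be exploited by restarting often. They enter through
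\begin{align}
T_0=\inf_{t>0}\frac{\frac1\lambda+t}{\min\{1,nR(t)\}}.\label{T0}
\end{align}
These two quantities determine the minimum age up to absolute constants.

\begin{theorem}\label{thm:all}
Let the computation times have any distribution on $(0,\infty)$, let $n,\ell\ge1$ and $\lambda>0$, and put $T=\min\{\frac1\lambda+\frac1{B_\ell},\,T_0\}$. With deadlines allowed,
\begin{align}
\frac{T}{52}\le\Delta^*\le48\,T.
\end{align}
The upper bound uses only layered schemes.
\end{theorem}

\begin{Proof}
\emph{Upper bound.} Since $\bar S\le\tau$, (\ref{age}) gives
\begin{align}
\Delta\le\left(1+\frac1p\right)\left(\frac1\lambda+\tau\right).\label{deadline}
\end{align}
If every worker holds the whole update as one subpacket, then $p=1-e^{-nR(\tau)}\ge\frac12\min\{1,nR(\tau)\}$. Optimizing over $\tau$ gives $\Delta^*\le4T_0$.

Next, choose speeds $v_m$ for which the sum in (\ref{B}) is at least $B_\ell/2$, and put $z_m=nR(1/v_m)\ge1$. Let $k_m$ be the largest of $1,2,4,\dots$ that does not exceed $\max\{1,\kappa(z_m)/4\}$. Then $k_m\ge\kappa(z_m)/8$, so
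\[
Q=\sum_m(v_m-v_{m-1})k_m\ge\frac{B_\ell}{16}.
\]
The $k_m$ are nonincreasing. If $k_m=k_{m+1}$, deleting $v_m$ leaves $Q$ unchanged, so we may assume that they are distinct. Use the layered scheme with $s_m=(v_m-v_{m-1})/Q$ and $\tau=1/Q$.

At $t=\tau$, the $m$th term of (\ref{lay}) is $k_m\exp(-\lfloor n/k_m\rfloor z_m/n)$. If $k_m=1$, it is at most $\frac1e$. If $z_m=\infty$, it is zero. In the remaining case, $4k_m\le z_m/\log(e+z_m)$, and so
\[
\left\lfloor\frac n{k_m}\right\rfloor\frac{z_m}{n}\ge\frac{z_m}{2k_m}\ge2\log(e+z_m)\ge2\log(4k_m).
\]
The term is then at most $1/(16k_m)$. Summing over distinct powers of two gives $1-p\le\frac1e+\frac1{16}<\frac12$. By (\ref{deadline}), $\Delta^*\le3(\frac1\lambda+\frac{16}{B_\ell})$.

\emph{Lower bound.} We first show that, for every assignment and every $t>0$,
\begin{align}
P(S\le t)\le26\,\eta,\qquad\text{where }\eta=\frac{\frac1\lambda+t}{T}.\label{linear}
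\end{align}
We may assume that $\eta\le\frac1{25}$. From $\frac1\lambda+t\le\eta(\frac1\lambda+\frac1{B_\ell})$ we get $tB_\ell\le\eta$.

Fix a worker $i$ with cumulative queue sizes $w_m$. The subpackets on which $N_i\ge1$ form an initial segment of its queue. Taking $v_m=w_m/t$ for this segment in (\ref{B}), with the last speed repeated if necessary, gives
\begin{align}
\int_{\{N_i\ge1\}}\kappa(N_i(x))\,dx\le tB_\ell\le\eta.\label{common}
\end{align}
If $w_i(x)$ is finite, then it is at most $1$. Evaluating (\ref{T0}) at $t/w_i(x)$ therefore gives
\begin{align}
\min\{1,N_i(x)\}\le\frac{\frac1\lambda+t/w_i(x)}{T_0}\le\frac{\eta}{w_i(x)}.\label{rare}
\end{align}
If $w_i(x)$ is infinite, then $N_i(x)=0$. Since $\kappa(z)\le z$, (\ref{common}) and (\ref{rare}) imply
\[
\Psi\le\eta+\int_0^1\min\left\{1,\frac\eta w\right\}dw=\eta\left(2+\log\frac1\eta\right)\le\frac14.
\]
Moreover, (\ref{rare}) gives $b(z)\le\min\{1,\eta/z\}$ for $z<1$, and (\ref{common}) gives $b(z)\le\eta\log(e+z)/z$ for $z\ge1$. We apply Lemma~\ref{lem} with $\theta=\frac12$, using $e+z\le4\max\{1,z\}$:
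\begin{align*}
P(S\le t)&\le4\left(2\int_0^1\min\left\{1,\frac\eta z\right\}^2dz+2\eta^2\int_1^\infty\frac{\log^2(4z)}{z^{3/2}}\,dz\right)\\
&\le4\,(4\eta+62\eta^2)\le26\,\eta .
\end{align*}
Here the second integral equals $16+8\log4+2\log^24<31$. This proves (\ref{linear}).

The last step is the usual argument for restarts \cite{Luby}. Let $U$ be uniform on $[0,1]$. By (\ref{linear}), $\frac1\lambda+S$ is stochastically larger than $\frac{T}{26}U$, and $\frac1\lambda+\tau\ge\frac{T}{26}p$. Therefore,
\[
\frac1\lambda+E[\bar S]\ge\frac T{26}\,E[\min\{U,p\}]=\frac T{26}\left(p-\frac{p^2}2\right)\ge\frac{pT}{52}.
\]
The first term of (\ref{age}) now gives $\Delta\ge T/52$.
\end{Proof}

Theorem~\ref{thm:all} approximates the whole age rather than its excess over $\frac2\lambda$. It is thus most informative when computation dominates transmission. Since $B_\ell\le\ell B_1$, it shows that load $\ell$ lowers the minimum age by a factor of at most $O(\ell)$, whatever the distribution.

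The gain can be much smaller. For a fixed Pareto distribution, $R(1/v)$ has bounded support and a finite integral. Then (\ref{kappa}) gives $B_\ell=O(n/\log n)$ uniformly in $\ell$, while any one fixed speed with $R(1/v)>0$ gives $B_1=\Omega(n/\log n)$. So for Pareto times, additional messages gain only a bounded factor.

\section{Numerical Results}

The asymptotic gains involve iterated logarithms and are approached slowly, but the bounds (\ref{cyc}) and (\ref{layexp}) hold for every $n$. We evaluate them for $n=100$ and $c=\mu=1$, a setting used in \cite{BU}. There, the best single-message repetition code is the uncoded scheme, with $E[S]\approx0.0619$. The $(100,69)$-MDS code has $E[S]\approx0.0313$. The table lists our upper bounds $(1+\log K)/\nu$ on $E[S]$, rounded up.

\begin{center}
\begin{tabular}{c|c|c|c}
load $\ell$ & cyclic, $r=\ell$ & layered & $(d_1,\dots,d_\ell)$\\ \hline
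2 & 0.0508 & 0.0473 & $(1,3)$\\
3 & 0.0470 & 0.0431 & $(1,2,4)$\\
4 & 0.0462 & 0.0420 & $(1,2,3,5)$
\end{tabular}
\end{center}

With three messages per worker, the layered scheme already removes more than $60\%$ of the gap in mean computation time between single-message repetition and single-message MDS coding.

\section{Conclusions}

We have studied how fresh a distributed computation can be when subpackets are repeated in fixed queues and worker speeds are constant during an update. For shifted exponential times with positive shift, we found the leading term of the minimum excess age at every load. Cyclic ordering attains it among equal sized assignments, and geometric layers attain it in general. Messages reduce the excess age by a factor of up to $\log\log n$, but they cannot replace MDS coding. Without the shift, repetition alone reaches an excess age of order $1/(n\log\log n)$. For every distribution, layered schemes with a deadline are optimal within an absolute constant factor. Our lower bounds do not cover queues that are revised through feedback, or speeds that change within an update.

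\end{document}
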